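# Network Design Polyhedra with Flow and Distance Requirements for Digraphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We seek a cheapest subgraph of a digraph of fixed treewidth that meets an arbitrary list of flow or distance requirements, each involving a bounded number of terminals. Let $n$ be the size of the digraph and $R$ the largest requirement. We give a linear relaxation and an algorithm that meets every requirement without slack, at $O((\log\log n)^2)$ times the optimal cost, in time polynomial in the input size and $R$. This covers directed survivable network design with unbounded requirements. If $R\le 2^{\sqrt{\log n}}$, the factor improves to $O(\log\log n)$.

When a requirement may involve three terminals, every constant factor is NP-hard, already at treewidth three. For distance requirements with four terminals, the factor $O(\log\log n)$ is optimal up to $O(\log\log\log n)$, unless NP has algorithms of running time $N^{O(\log\log N)}$.

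**Key Words:** equivalent subgraphs, survivable network design, capacitated network design, distance constraints, treewidth, polyhedra.

**Résumé**

Nous étudions la conception de réseaux sous des exigences de flot ou de distance, chacune portant sur un nombre borné de terminaux, dans les graphes orientés de largeur arborescente fixée. Nous obtenons un facteur $O((\log\log n)^2)$ en temps pseudo-polynomial, sans violer aucune exigence. Dès trois terminaux par exigence, tout facteur constant est NP-difficile à atteindre.

## 1 Introduction

Let $G=(V,A)$ be a digraph with a set of terminals. A *Steiner equivalent subgraph* keeps a dipath between every ordered pair of terminals that has one in $G$ [15]. A network must usually do more: each pair in a given list asks for its own amount of flow, or its own bound on the distance. We treat these problems in a single model.

Put $E=V\cup A$ and $n=|E|$, and let $c\in\mathbb Q_+^E$ be a cost vector. Each $e\in E$ has two weights in $\mathbb N\cup\{\infty\}$, namely $\mu^1_e$ if it is bought and $\mu^0_e$ if it is not. Fix a formula $\varphi(X,z)$ of monadic second-order logic, with a set variable $X\subseteq E$ and a tuple $z$ of $k\ge1$ node variables. Such a formula may quantify over nodes, arcs and sets of them. For $F\subseteq E$, define

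$$\operatorname{val}(F,z)=\min\{\mu^1(X\cap F)+\mu^0(X\setminus F):\ \varphi(X,z)\text{ holds in }G\}.$$

We assume that either $\mu^1\ge\mu^0$, in which case larger values are *better*, or $\mu^1\le\mu^0$, in which case smaller values are better. We write $a\succeq b$ when $a$ is at least as good as $b$. The main examples are the following, where $z$ lists some sources and sinks.

* *Flows.* $X$ ranges over the dicuts separating the sources from the sinks, $\mu^0=0$, and $\mu^1$ gives the capacities. Then $\operatorname{val}(F,z)$ is the maximum flow in $F$.
* *Distances.* $X$ ranges over the dipaths from a source to a sink, $\mu^0=\infty$, and $\mu^1$ gives the lengths. Then $\operatorname{val}(F,z)$ is the distance in $F$.
* *Deletion problems.* Exchanging $\mu^0$ and $\mu^1$ gives the flow or the distance in $G-F$.

A *demand* is a pair $(z,\rho)$ with $\rho\in\{0,\dots,R\}$. Given a list $\mathcal D$ of demands, $F$ is *feasible* if $\operatorname{val}(F,z)\succeq\rho$ for all of them. We assume that $E$ is feasible. The *network design polyhedron* is

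$$NDP(G,\mathcal D)=\operatorname{conv}\{\chi^F: F\text{ feasible}\}+\mathbb R^E_+,$$

and the problem is to minimize $cx$ over it.

Chopra [8] described the equivalent subgraph polyhedron of strongly connected series-parallel digraphs, and Hadjar [15] extended the description to arbitrary terminal sets. With an arbitrary list of pairs, even undirected unit requirements are NP-hard at treewidth three, although they admit an approximation scheme at every fixed treewidth [2]. Chalermsook, Das, Even, Laekhanukit and Vaz [4] treated bounded treewidth with *bounded* connectivity requirements. They solved the rooted and subset problems exactly and obtained a polylogarithmic factor for rooted group demands.

On general graphs, Jain [17] obtained a factor 2 for undirected edge-connectivity with unit capacities, and Chuzhoy and Khanna [9] a factor $O(R^3\log n)$ for undirected node-connectivity. The directed problem is as hard as Label Cover even for $R=1$ [11]. On planar digraphs, unit requirements admit a polylogarithmic factor [6], and length constraints are studied in [7, 16].

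The aim of this paper is to determine the approximability at bounded treewidth when neither the list of demands nor the size of the requirements is bounded. In Section 2 we obtain the factors $O((\log\log n)^2)$ and $O(\log\log n)$, with the running times stated in Theorem 2. We know of no earlier sublogarithmic bound in this generality. Both factors come from a result on random subgraphs: for $O(\log\log n)$ times the expected cost, one subgraph matches all the median flows, or all the median distances. In Section 3 we show that this last factor is tight, and we prove the hardness results for three and four terminals. Section 4 lists the remaining questions.

Several ingredients have earlier sources. Linear programs built from dynamic programs go back to [20] and were used at bounded treewidth in [4, 14]. Lemma 1 is in the spirit of quasi-uniform sampling [5, 22]. Lemma 3 is a standard way of shortcutting trees; compare [13]. The gadget of Section 3 unfolds an on-line game into a tree, as is done for Burling-type graphs in [18, 23]. Its combination with Label Cover follows the pattern of [19].

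We use the following conventions. The treewidth of a digraph is that of its underlying graph. The treewidth bound $t$ and the formula $\varphi$ are fixed, and hidden constants, including the degrees of polynomials, may depend on them. Auxiliary trees are rooted, with the root on top, and have *vertices*, while $G$ has *nodes*. A *segment* $[v,a]$ is the path from a vertex $v$ to an ancestor $a$. A random set $H$ is a family $(H_\omega)$ indexed by a finite probability space whose points have positive probability.

## 2 $NDP(G,\mathcal D)$ for digraphs of bounded treewidth

We need four lemmas, of which the first carries the main idea.

A *test* is a function $f$ on the subsets of $E$ such that $K'\supseteq K$ implies $f(K')\succeq f(K)$. The word *monotone* always refers to $\succeq$. Note that minimum and addition are monotone under both conventions.

Given a random set $H$ and $\delta\in(0,1]$, the *quantile* $f^\delta$ is the best value $\tau$ such that $\Pr[f(H)\succeq\tau]\ge\delta$. Thus

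$$\Pr[f(H)\succeq f^\delta]\ge\delta,\qquad \Pr[f(H)\succ f^\delta]<\delta. \tag{1}$$

Let $T$ be a binary tree in which each element of $E$ has its own leaf. Suppose that each vertex $v$ has an *inner list* $I_v$ and $w$ *outer lists* $O_v^1,\dots,O_v^w$. Each list has at most $q$ tests, and the lists of the root are empty. For every other vertex $v$, with parent $p$, we require the following.

(i) If $v$ is a leaf, the tests of $I_v$ depend only on the presence of its element, and are constant if it has none. Otherwise they are monotone functions of the inner tests of the children of $v$.

(ii) The tests of $O^i_v$ are monotone functions of the tests of $O^i_p$ and the inner tests of the two children of $p$.

**Lemma 1** *For every random set $H$ and every $\delta\in(0,1]$, there is a set $F$ such that $f(F)\succeq f^\delta$ for all outer tests $f$, and*

$$c(F)=O\!\left(\frac{q\log(2qw)}{\delta}\right)\mathbb E\,c(H).$$

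**Proof.** We first describe one round, which buys a set $F$ and thins $H$. Let $\bar c=\mathbb E\,c(H)>0$, let $\eta\in(0,1)$, and put

$$\varepsilon=\eta/q,\qquad s=\lceil\varepsilon^{-1}\ln(8q(w+1))\rceil .$$

Call $\omega$ *typical at $v$* if $f^\varepsilon\succeq f(H_\omega)$ for all $f\in I_v$. By (1), this has probability at least $1-\eta$. Let $\tau_\omega(v)$ be the lowest vertex on the path from $v$ to the root, $v$ included, at which $\omega$ is typical. It exists because the root has no tests.

Let $F$ be the union of $s$ independent draws of $H$. Call $v$ *good* if $f(F)\succeq f^\varepsilon$ for all its inner and outer tests, and *bad* otherwise. By (1), a given vertex is bad with probability at most $q(w+1)e^{-\varepsilon s}\le1/8$. Define

$$H'_\omega=\{e\in H_\omega:\ \tau_\omega(\text{leaf of }e)\text{ is bad}\}.$$

The map $\tau_\omega$ does not depend on the draws. Hence, over the draws, the average of $c(F)/(s\bar c)+8\,\mathbb E_\omega c(H'_\omega)/\bar c$ is at most 2. Fix draws for which

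$$c(F)\le 2s\bar c,\qquad \mathbb E\,c(H')\le\bar c/4, \tag{2}$$

and put $K_\omega=F\cup H'_\omega$.

**Claim 1** *If $\tau_\omega(v)=v$ or $\tau_\omega(v)$ is bad, then $f(K_\omega)\succeq f(H_\omega)$ for all $f\in I_v$.*

**Proof.** We use induction from the leaves. If $\tau_\omega(v)=v$ and $v$ is good, then $f(F)\succeq f^\varepsilon\succeq f(H_\omega)$.

Otherwise $\tau_\omega(v)$ is bad. If $v$ is a leaf, its element belongs to $H'_\omega$ whenever it belongs to $H_\omega$. If $v$ is not a leaf, each child $u$ satisfies $\tau_\omega(u)=u$ or $\tau_\omega(u)=\tau_\omega(v)$, so the induction hypothesis applies to $u$. In both cases (i) gives the claim. □

**Claim 2** *Every outer test $f$ satisfies $\Pr[f(K)\succeq f(H)]\ge1-3\eta$.*

**Proof.** Let $f\in O^i_v$, and let $a$ be the lowest good vertex on the path from $v$ to the root. Discard $\omega$ if $f'(H_\omega)\succ (f')^\varepsilon$ for some $f'\in O^i_a$, or if $\omega$ is not typical at some child of $a$. The discarded points have total probability at most $3\eta$.

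Take a remaining $\omega$. We show, going down the segment $[v,a]$, that $K_\omega$ is at least as good as $H_\omega$ on $O^i_u$ for every vertex $u$ of the segment. This holds for $u=a$, because $a$ is good.

Let $u\ne a$ have parent $p$, and let $u'$ be either child of $p$. If $p=a$, then $\tau_\omega(u')=u'$. If $p\ne a$, recall that $\omega$ is typical at the child of $a$ on the segment. So $\tau_\omega(u')$ is either $u'$ or a vertex of the segment strictly below $a$, and such a vertex is bad. Claim 1 therefore applies to both children of $p$, and (ii) completes the induction. □

We now iterate. Start with $H^0=H$ and $c_0=c$. Round $j=0,1,\dots$ is applied to $H^j$ and $c_j$ with $\eta_j=\delta/2^{j+3}$. It buys a set $F_j$, and we call $H^{j+1}$ the resulting random set $K$. Let $c_{j+1}$ be $c_j$ with the costs of $F_j$ set to zero. By (2),

$$\mathbb E\,c_j(H^j)\le4^{-j}\,\mathbb E\,c(H).$$

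The probability space never changes, and every positive cost is one of the original costs. So this expectation is zero for some $j=j^*$, and we stop there.

Let $F$ be the union of all the sets $F_j$ and all the sets $H^{j^*}_\omega$. Then

$$c(F)=\sum_j c_j(F_j)\le\sum_j O\!\left(\frac{2^jq\log(2qw)}{\delta}\right)4^{-j}\,\mathbb E\,c(H),$$

which gives the stated cost. Finally, $\sum_j3\eta_j<\delta$. By (1) and Claim 2, each outer test $f$ has a point $\omega$ with $f(H^{j^*}_\omega)\succeq f(H_\omega)\succeq f^\delta$. Hence $f(F)\succeq f^\delta$. □

The next lemma is the standard translation of monadic second-order logic into tree automata [1, 10], applied to a binary tree decomposition of bounded width and logarithmic depth [3].

**Lemma 2** *There is a finite bottom-up tree automaton, depending only on $t$ and $\varphi$, with the following property. From a digraph $G$ of treewidth at most $t$ one can compute, in polynomial time, a labelled binary tree $T$ of depth $d=O(\log n)$ in which every $e\in E$ has a weight leaf and a mark leaf, all distinct. The formula $\varphi(X,z)$ holds if and only if the automaton accepts $T$ when $X$ is recorded on the weight leaves and $z$ on the mark leaves.*

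The usual statement has one leaf per element. Splitting that leaf in two gives the form above.

Let $\nu$ be the number of states, and let $K\subseteq E$ be the bought set. For a vertex $v$ and a state $\alpha$, let $f_{v,\alpha}(K)$ be the least weight of a choice of $X$ in the subtree of $v$ that lets the automaton reach $\alpha$ at $v$, when no leaf of that subtree is marked. These are our inner tests, except at the root, where we use none. They satisfy (i), each element being placed at its weight leaf.

If $v$ has parent $p$ and sibling $v'$, define a $\nu\times\nu$ matrix $M_K[v,p]$. Its entry $(\alpha,\beta)$ is the minimum of $f_{v',\alpha'}(K)$ over the states $\alpha'$ such that $\alpha$ at $v$ and $\alpha'$ at $v'$ allow $\beta$ at $p$. For a longer segment, $M_K[v,a]$ is the $(\min,+)$ product of these matrices.

**Remark 1** *For each $z$, the value $\operatorname{val}(K,z)$ is computed from the matrices of at most $2k-1$ segments by a tree of $(\min,+)$ operations. This tree does not depend on $K$, and its intermediate results are vectors with $\nu$ entries.*

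Indeed, take the union of the paths from the marked leaves to the root. Removing the edges between its branching vertices and their children leaves at most $2k-1$ segments. Start at each marked leaf with the constant vector that has 0 for the allowed states and $\infty$ elsewhere. Multiply by the matrix along each segment, combine two vectors through the transitions at each branching vertex, and minimize over the accepting states at the root.

A *grid* is a set $\Delta$ of depths containing 0. For a vertex $v$ other than the root, let $a_\Delta(v)$ be its lowest proper ancestor with depth in $\Delta$. We call $[v,a_\Delta(v)]$ a *basic segment* of $\Delta$.

If $p$ is the parent of $v$, the matrix of this segment is either $M_K[v,p]$ or the product of $M_K[v,p]$ and $M_K[p,a_\Delta(p)]$. Its entries therefore form an outer list satisfying (ii). Thus Lemma 1 applies to any $w$ grids, with $q=\nu^2$.

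**Lemma 3** *(a) There are $O(\log d)$ grids such that every segment is a concatenation of $O(\log d)$ basic segments.*

*(b) There are $O(\sqrt d)$ grids such that every segment is a concatenation of at most two basic segments.*

**Proof.** For (a), take the multiples of $2^j$, for each $0\le j\le\log_2d$. Split the interval of depths of the segment into its maximal dyadic intervals.

For (b), put $s=\lceil\sqrt d\rceil$. Take the grids $\{0,is\}$ for $0\le i\le s$, and each residue class modulo $s$ with 0 added. A segment with at most $s$ edges is basic for the residue class of the depth of its top. Split a longer segment $[v,a]$ at the least multiple of $s$ exceeding the depth of $a$. The upper part has at most $s$ edges, and the lower part is basic for a grid $\{0,is\}$. □

The first consequence is an equivalent subgraph theorem for random subgraphs. Its bound does not depend on the weights.

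**Theorem 1** *Let $G$ have treewidth at most $t$, let $H$ be a random subset of $E$, and let $\delta\in(0,1]$. There is a set $F$ with $c(F)=O(\delta^{-1}\log\log n)\,\mathbb E\,c(H)$ such that*

$$\Pr[\operatorname{val}(H,z)\succ\operatorname{val}(F,z)]<\delta\qquad\text{for every }z.$$

**Proof.** Apply Lemma 1 to the grids of Lemma 3(b), with $\delta/(4k\nu^2)$ in place of $\delta$. Here $\log w=O(\log\log n)$. By Remark 1, the value at $z$ is a monotone function of fewer than $4k\nu^2$ outer tests. So $H$ can be better than $F$ at $z$ only if it is better than the quantile on one of these tests. The bound follows from (1). □

We come to the main theorem.

**Theorem 2** *Let $G$ have treewidth at most $t$. One can construct a linear system whose projection $Q$ on $\mathbb R^E$ satisfies*

$$\kappa\,Q\subseteq NDP(G,\mathcal D)\subseteq Q,$$

*and find a feasible set of cost at most $\kappa\min\{cx:x\in Q\}$, in either of the following two ways:*

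*(a) with $\kappa=O((\log\log n)^2)$, in time polynomial in the input size and $R$;*

*(b) with $\kappa=O(\log\log n)$, in time $(R+2)^{O(\sqrt{\log n})}$ times a polynomial in the input size.*

**Proof.** Replace every weight or intermediate value larger than $R$ by $R+1$. This preserves feasibility and monotonicity, and leaves $R+2$ possible values.

We arrange the grids into $g$ groups of at most $w$ grids, so that every segment splits into at most $h$ basic segments.

* For (a), use Lemma 3(a) with one grid per group. Then $w=1$ and $g,h=O(\log\log n)$.
* For (b), use Lemma 3(b) with a single group. Then $g=1$, $h=2$ and $w=O(\sqrt{\log n})$.

It suffices to obtain $\kappa=O(gh\log(2w))$ in time $(R+2)^{O(w)}$ times a polynomial.

We use the following standard construction [20]. Suppose that each vertex of a tree has a list of allowed *configurations*, each assigning labels to the vertex and its children. A labelling is *valid* if all its configurations are allowed. The *marginal system* has a probability distribution on the configurations of each vertex. It requires that a vertex and its parent induce the same distribution on the label of that vertex.

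Every solution of this system consists of the marginals of a random valid labelling: draw the configuration of the root, then draw each further configuration conditionally on the label already chosen for its top vertex. Moreover, a cheapest valid labelling can be found by dynamic programming.

Our linear system has three parts.

1. *For each group, a marginal system on $T$.* The label of a vertex gives the values of its inner tests and of its outer tests for the grids of the group. At a weight leaf it also says whether the element is bought. The allowed configurations are those obeying the recurrences above. By induction upwards for the inner tests, and then downwards for the outer tests, valid labellings correspond exactly to subsets of $E$. Thus a solution defines a random set $H_i$ for group $i$.

2. *The inequalities $x_e\ge\Pr[e\in H_i]$,* for all $e$ and $i$.

3. *For each demand, a marginal system on its tree of operations.* Take the tree of Remark 1, and replace each multiplication along a segment by at most $h$ multiplications along basic segments. The input matrices may take any values, the other labels must follow from them, and the result must satisfy the demand. Each input matrix is required to have the same distribution as in the group containing its grid.

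All these constraints are linear, and the system has the required size. A feasible set gives an integral solution, so $NDP(G,\mathcal D)\subseteq Q$.

Take any solution, with projection $x$, and put $\delta=1/(2kh\nu^2)$. For each outer test $f$, read the quantile $f^\delta$ from the marginals of its group.

**Claim 3** *A set $F$ with $f(F)\succeq f^\delta$ for all outer tests is feasible.*

**Proof.** Fix a demand. Part 3 gives a joint distribution of its input matrices under which the demand is always satisfied. These matrices have fewer than $2kh\nu^2$ entries in total. By (1), there is an outcome in which no entry is better than its quantile. The matrices of $F$ are entrywise at least as good as this outcome, so $F$ satisfies the demand. □

For each group $i$, forbid the labels in which an outer test is worse than its quantile, and compute a cheapest remaining set $F_i$ by dynamic programming. By Lemma 1 and part 2,

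$$c(F_i)=O(h\log(2w))\,\mathbb E\,c(H_i)=O(h\log(2w))\,cx .$$

By Claim 3, the union of the $g$ sets $F_i$ is feasible, and it costs at most $\kappa\,cx$. Starting from an optimal solution of the system gives the algorithm. Since the bound holds for every $c\ge0$, separation also gives $\kappa x\in NDP(G,\mathcal D)$. □

Part (b) runs in polynomial time when $R\le2^{\sqrt{\log n}}$.

In survivable network design, each demand asks for a number of arc-disjoint or internally node-disjoint dipaths, so $R\le n$. In the node-disjoint case, let $X$ range over the separating sets of arcs and nodes other than the two terminals, and give each node weight 1 whether or not it is bought. Undirected problems are covered by formulas that ignore the orientations.

**Corollary 1** *At every fixed treewidth, directed or undirected survivable network design, with arbitrary arc- or node-connectivity requirements, has a polynomial-time $O((\log\log n)^2)$-approximation. The same holds for capacitated network design, distance-constrained network design and the two deletion problems, provided that the requirements are polynomially bounded integers.*

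## 3 Lower bounds for digraphs of treewidth three

All our lower bounds use one gadget.

Take a complete binary tree with $L$ levels. Its $m=2^L-1$ vertices are called *positions* and are numbered $1,\dots,m$ in post-order. Let $\lambda_i\in\{1,\dots,m\}$ be the in-order rank of position $i$. Say that $j$ *covers* $i$ if $i$ lies in the right subtree of $j$. Comparing the two orders gives

$$\text{for } j>i:\qquad \lambda_j<\lambda_i\iff j\text{ covers }i. \tag{3}$$

Assign a number $\gamma_i$ to each position. The root gets 1. A left child gets $3/4$ of the number of its parent, and a right child gets $1/4$. Thus $\sum_i\gamma_i=L$.

Let $\xi$ be a word of $m$ independent, identically distributed letters from a finite alphabet. One letter, the *blank*, has probability $1/2$. Write $\xi|i$ for the prefix of length $i$.

The digraph $\Gamma$ has two nodes $a_y,b_y$ for every word $y$ of length at most $m$. If $y$ has length $i\ge1$ and $y'$ is $y$ without its last letter, then $\Gamma$ has the following arcs:

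* two *free* arcs $(a_y,a_{y'})$ and $(b_y,b_{y'})$, of cost 0, length 0 and capacity $2^m$;
* if the last letter of $y$ is not blank, a *rung* $(a_y,b_y)$, of cost $\gamma_i\Pr[\xi|i=y]$, length $\lambda_i$ and capacity $2^{m-\lambda_i}$.

The digraph is acyclic, and the bags $\{a_y,b_y,a_{y'},b_{y'}\}$ show that its treewidth is at most three. The rungs cost $L/2$ in total. Nodes cost nothing, and we assume that all solutions contain the free arcs.

A *chain* is a pair $(\xi,i)$ with $\xi_i$ not blank. Its positions are $i$ and the nonblank positions that cover $i$. A set $F$ *hits* the chain if it contains the rung of $\xi|j$ for one of these positions $j$.

**Remark 2** *The following are equivalent: $F$ hits $(\xi,i)$; the distance from $a_\xi$ to $b_{\xi|i}$ in $F$ is at most $\lambda_i$; the maximum flow from $a_\xi$ to $b_{\xi|i}$ in $F$ is at least $2^{m-\lambda_i}$.*

Indeed, a dipath between these nodes uses exactly one rung, that of some $\xi|j$ with $j\ge i$. By (3), those of these rungs that are outside the chain have lengths larger than $\lambda_i$. Their capacities are distinct powers of two smaller than $2^{m-\lambda_i}$, and so have a sum smaller than $2^{m-\lambda_i}$.

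Let $U(\xi)$ be the largest number of positions in a chain $(\xi,i)$ missed by $F$, or 0 if there is no such chain. Clearly $U\le L$.

**Lemma 4** *Every set $F$ of rungs satisfies $c(F)+\mathbb E\,U\ge L/4$.*

**Proof.** Call position $i$ *selected* if $F$ contains the rung of $\xi|i$. This depends only on the first $i$ letters. If $W$ is the sum of $\gamma_i$ over the selected positions, then $c(F)=\mathbb E\,W$. We prove $\mathbb E(W+U)\ge L/4$ by induction on $L$, the case $L=0$ being trivial.

Define $W_0,U_0$ within the left subtree and $W_1,U_1$ within the right subtree, each regarded as a tree with $L-1$ levels. The induction hypothesis gives $\mathbb E(W_0+U_0)\ge(L-1)/4$. After conditioning on the letters of the left subtree, it gives the same bound for $W_1+U_1$. Let $B$ be 1 if the root is selected and 0 otherwise. Then $W=\frac34W_0+\frac14W_1+B$.

Condition on all letters except the last, which belongs to the root. This fixes $U_0$ and $U_1$. There are two cases, each of probability $1/2$.

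* The last letter is blank. Then $B+U=\max(U_0,U_1)$, which is at least $(U_0+U_1+1)/2$ when $U_0\ne U_1$.
* The last letter is not blank. Then $U\ge U_0$, since the root covers no position of the left subtree. Also, either $B=1$ or $U\ge U_1+1$. Hence $B+U\ge U_0+1$ when $U_0=U_1$.

Whether or not $U_0=U_1$, the conditional expectation of $B+U$ is at least $\frac34U_0+\frac14U_1+\frac14$. Adding $\frac34W_0+\frac14W_1$ and taking expectations completes the induction. □

**Theorem 3** *For $\delta=1/2$, the factor $\log\log n$ in Theorem 1 is best possible up to a constant. This holds on acyclic digraphs of treewidth at most three, both for flows and for distances between pairs of nodes.*

**Proof.** Use a two-letter alphabet and $L=8r$, so that $\log\log n=\Theta(r)$. Let $H$ contain the free arcs, and each rung independently with probability $1/r$. Then $\mathbb E\,c(H)=4$.

A chain with at least $r$ positions is hit by $H$ with probability at least $1-1/e>1/2$. By Remark 2, a set $F$ satisfying the conclusion of Theorem 1 must hit all such chains. Thus $U<r$, and Lemma 4 gives $c(F)\ge r$. □

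We now turn this gap into hardness of approximation.

**Theorem 4** *Consider acyclic digraphs of treewidth at most three, with either*

*(a) distance demands having two sources and two sinks, and $R\le\log_2n$; or*

*(b) flow demands, or alternatively distance demands, having one source and two sinks, and $R\le n$.*

*In each case, approximation within any constant factor is NP-hard. Moreover, there is a constant $\theta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm achieves the factor*

$$\theta\,\frac{\log\log n}{\log\log\log n}\ \text{ in case (a)},\qquad \theta\sqrt{\frac{\log\log n}{\log\log\log n}}\ \text{ in case (b)}.$$

**Proof.** We use Label Cover in the following form [12, 21]. Given $s\in(0,1/2)$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log(1/s))}$ into:

* a biregular bipartite graph with sides $Y_1$ and $Y_2$;
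* a label set $\Sigma$ with $2\le|\Sigma|\le s^{-O(1)}$;
* a map $\pi_{uv}:\Sigma\to\Sigma$ for every edge $uv$, where $u\in Y_1$ and $v\in Y_2$.

A labelling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a fraction $s$ of them.

Let $1/p\ge2$ be an integer and put $J=60/p$. We shall choose $s$ as a function of $p$. Then set

$$r=\lceil2p^{-1}\ln|\Sigma|\rceil,\qquad L=16r.$$

For $Z\subseteq\Sigma$, let $P(Z)=p^{|Z|}(1-p)^{|\Sigma|-|Z|}$. Build $\Gamma$ with one nonblank letter for each $Z\subseteq\Sigma$, of probability $P(Z)/2$. The *list* of a chain is the set of labels that belong to none of the letters at its positions.

For a label $\sigma$, let $F_\sigma$ consist of the rungs whose word ends with a letter containing $\sigma$. This set costs $pL/2$, and it hits every chain whose list does not contain $\sigma$.

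**Claim 4** *A set of rungs of cost less than $L/8$ misses a chain whose list has fewer than $J$ labels.*

**Proof.** Lemma 4 gives $\mathbb E\,U>L/8$. Since $\mathbb E\,U\le r+L\Pr[U\ge r]$, we have $\Pr[U\ge r]>1/16$.

The positions of a chain lie on a path from the root to a leaf, and at most $4^L$ sets of positions have this property. So the probability that $\xi$ has a chain with at least $r$ positions and at least $J$ labels in its list is at most

$$4^L\,|\Sigma|^J(1-p)^{Jr}\le\exp(23r+Jpr/2-Jpr)=e^{-7r}<1/16.$$

Some word therefore has $U\ge r$ and no such chain. This proves the claim. □

*Case (a).* Take $s=1/(2J^2)$. Make a disjoint copy $\Gamma_u$ of $\Gamma$ for each $u\in Y_1\cup Y_2$, and divide its costs by the size of the side containing $u$. For each word $y$ of length $i\ge1$, attach a new node $b'_y$ by an arc $(b_y,b'_y)$ of cost 0 and length $m-\lambda_i$.

Consider an edge $uv$, a chain $(\xi,i)$ of $\Gamma_u$ with list $S$, and a chain $(\zeta,j)$ of $\Gamma_v$ with list $S'$. Whenever $\pi_{uv}(S)\cap S'=\emptyset$, demand distance at most $m$ from $\{a_\xi,a_\zeta\}$ to $\{b'_{\xi|i},b'_{\zeta|j}\}$. The copies are disjoint, so the demand is satisfied exactly when one of the two chains is hit.

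If $\sigma$ satisfies all edges, buy $F_{\sigma(u)}$ in each $\Gamma_u$. The total cost is $pL$. Two missed chains have $\sigma(u)\in S$ and $\sigma(v)\in S'$, so they do not form a demand. This solution is therefore feasible.

Conversely, suppose that a feasible solution costs less than $L/32$. On each side, more than $3/4$ of the copies have unscaled cost less than $L/8$. In each such copy $\Gamma_u$, let $S_u$ be the list of a missed chain given by Claim 4.

By biregularity, more than half of the edges $uv$ have lists at both ends. Feasibility forces $\pi_{uv}(S_u)\cap S_v\ne\emptyset$ on these edges. Labels drawn uniformly from the lists then satisfy an expected fraction greater than $1/(2J^2)=s$ of all edges. Hence the formula is satisfiable.

*Case (b).* Put $C=p^{-J}$ and $s=1/(2J^2C)$. Make copies $\Gamma_u$ only for $u\in Y_1$, with costs divided by $|Y_1|$. Add a node $o$, with a free arc to $o$ from the node $a_y$ of the empty word in every copy. For each $v\in Y_2$ and $Z\subseteq\Sigma$, add a node $o_{v,Z}$ and an arc $(o,o_{v,Z})$ of length 0, capacity $2^m$ and cost $LP(Z)/|Y_2|$.

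Consider an edge $uv$, a chain $(\xi,i)$ of $\Gamma_u$ with list $S$, and a set $Z\supseteq\pi_{uv}(S)$. Demand flow at least $2^{m-\lambda_i}$, or distance at most $\lambda_i$, from $a_\xi$ to $\{b_{\xi|i},o_{v,Z}\}$. The demand is satisfied exactly when the chain is hit or $(o,o_{v,Z})$ is bought.

If $\sigma$ satisfies all edges, buy the sets $F_{\sigma(u)}$ and the arcs $(o,o_{v,Z})$ with $\sigma(v)\in Z$. This is feasible and costs $3pL/2$.

Conversely, suppose that a feasible solution costs less than $L/32$. As before, more than $3/4$ of the vertices $u\in Y_1$ receive a list $S_u$ with $|S_u|<J$. For more than $15/16$ of the vertices $v\in Y_2$, the sets $Z$ bought at $v$ have total probability less than $1/2$.

Fix such a $v$. For every neighbor $u$ with a list, all supersets of $\pi_{uv}(S_u)$ are bought at $v$. These projected lists are therefore nonempty. No $C$ of them are pairwise disjoint, since otherwise the bought sets would have probability at least $1-(1-p^J)^C>1/2$. The union $S_v$ of a maximal disjoint family of projected lists thus has fewer than $JC$ labels and meets all of them.

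More than half of the edges now have lists at both ends. Uniformly drawn labels satisfy each of these edges with probability at least $1/(J^2C)$. Again the formula is satisfiable.

*Parameters.* Both constructions are acyclic, have treewidth at most three, and give a gap of at least $1/(48p)$. Since $n\ge2^m$, the stated bounds on $R$ hold. The gadget has size $2^{2^{O(L)}}$, where

$$L=O(p^{-1}\log p^{-1})\ \text{ in case (a)},\qquad L=O(p^{-2}\log p^{-1})\ \text{ in case (b)}.$$

For constant $p$ the reductions take polynomial time, which proves NP-hardness.

For the last assertion, let $1/p$ be a small constant multiple of $\log\log N/\log\log\log N$ in case (a), and of its square root in case (b). The gadget then has size at most $N$, and $\log(1/s)=O(\log\log N)$. So the instance is built in time $N^{O(\log\log N)}$, and $\log\log n=O(\log\log N)$. The claimed factors follow. □

Combining Theorems 2(b) and 4(a) gives the following.

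**Corollary 2** *Fix $t\ge3$, and consider distance demands with at most two sources and two sinks, and $R\le2^{\sqrt{\log n}}$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, the best factor achievable in polynomial time at treewidth $t$ is $(\log\log n)^{1-o(1)}$.*

## 4 Concluding remarks

For Steiner equivalent subgraphs of strongly connected series-parallel digraphs, the dicut inequalities give an exact description [15]. With arbitrary numerical demands at bounded treewidth, a system of pseudo-polynomial size still describes the polyhedron within a factor $O((\log\log n)^2)$. By Theorem 4, no efficient algorithm can replace this factor by a constant throughout the model, unless P = NP.

Three questions remain open.

1. Theorem 4 needs at least three terminals per demand, and it needs capacities or lengths. A constant factor for pairs is not excluded. Theorem 3 shows only that it cannot come from a stronger form of Theorem 1 for general capacities or lengths.
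2. We do not know whether $O(\log\log n)$ is achievable in polynomial time for all polynomially bounded $R$.
3. Our algorithms depend polynomially on $R$, rather than on $\log R$. Requirements written in binary are not covered.
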